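# Limits of comparison-based centrality: a sharp exponent for the outlier score and unimodal counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

The outlier, central, and rank scores measure the centrality of a point from triplet comparisons alone. Rendsburg and Garreau showed that, in expectation, all three identify the center of a positive, symmetric, unimodal density on the line. We investigate how far this extends to dimensions $d\ge2$. For a rotationally invariant density $p$, the expected outlier score is radially non-decreasing and uniquely minimized at the center whenever $p(y)/\|y\|^{2(d-1)}$ is radially non-increasing. The exponent is optimal: for every larger one, we give a density whose center is a strict local maximum. Without rotational invariance, symmetry and unimodality do not suffice. In every dimension $d\ge2$, all three scores miss the center of some mixture of two centered Gaussians, and the central and rank scores miss the center of some even density with convex level sets. For every $s<0$, all three miss the center of some even $s$-concave density in every sufficiently large dimension.

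**Keywords** Triplet comparisons · Centrality measures · Crowd-median · Lens depth · Unimodality

## 1 Introduction

Suppose that a sample from a distribution $P$ on $\mathbb R^d$ can be accessed only through comparisons

$$\|x-y\|\overset{?}{<}\|x-z\|, \tag{1}$$

and that we want to find a point in its middle. Three scores have been proposed for this task. The outlier score [5] counts the triangles in which a point faces the shortest side, the central score [8] counts those in which it faces the longest side, and the rank score [12] combines the two.

A basic test for such a score is whether it finds the center of a symmetric distribution. Rendsburg and Garreau [12, Section 4] prove that all three pass this test for positive, symmetric, unimodal densities on the line, and they report that their approach becomes intractable in higher dimensions. They also show in an experiment that the outlier score misses the center of a thin ring [12, Fig. 6]. This leaves two questions. How hollow can a rotationally invariant distribution be before the outlier score fails? And do symmetry and unimodality still suffice when $d\ge2$?

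We obtain the following answers:

- **A sharp exponent.** If a rotationally invariant density grows nowhere faster than $\|y\|^{2(d-1)}$, then all three expected scores are radially monotone and single out the center. For the outlier score, no larger exponent is possible (Theorem 1). In particular, the result of [12] cannot be extended to any positive exponent on the line, whereas quadratic growth is allowed in the plane.
- **Failure on centered Gaussian mixtures.** For every $d\ge2$, there is a mixture of two Gaussians with the same mean for which all three scores prefer one and the same other point to that mean (Theorem 2).
- **Failure under convexity.** In sufficiently high dimension, the same happens for an even density $p$ with $p^s$ convex, where $s<0$ is any prescribed exponent (Theorem 3). For the central and rank scores, there are even counterexamples with convex level sets in every dimension $d\ge2$ (Theorem 4).

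Section 2 reviews earlier work, and Sect. 3 collects definitions and tools. We treat rotationally invariant distributions in Sect. 4 and construct the unimodal counterexamples in Sect. 5. Longer proofs are in the Appendix.

## 2 Related work

Heikinheimo and Ukkonen [5] introduce the outlier score, prove that it identifies the mean of a univariate Gaussian, and observe that it can fail for symmetric bimodal distributions. The closest work to ours is that of Rendsburg and Garreau [12]. Besides the one-dimensional results above, they prove that the rank score is radially decreasing up to an error term under rotational invariance. Both papers use a formula for the derivative of the expected outlier score on the line, and our Lemma 2 is its multivariate version. Lyu and Zhou [10, 11] study estimation and inference for centralities that, like the rank score, let a random reference point choose between two candidates.

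The expected central score is the lens depth of Liu and Modarres [9]. Maximality at the center is one of the axioms of a statistical depth function [13], and [9] claimed it for all centrally symmetric distributions. Kleindessner and von Luxburg [8] found a gap in the proof. Geenens et al. [4] then gave three planar counterexamples, supported by simulation: a mixture of Gaussians with different means, and Gaussians truncated to four squares and to a frame. Our counterexamples in Sect. 5 are proved analytically, and their densities are non-increasing along every ray from the center. They contrast with Anderson's theorem [1], by which these same densities give a symmetric convex set at least as much mass as any of its translates.

We use two classical ideas. One is to integrate a function with a single sign change against a monotone weight [7]. The other is that convexity of level sets can be lost in passing to a marginal [2].

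## 3 Preliminaries

Throughout, $Y$ and $Z$ are independent with distribution $P$, unless stated otherwise.

**Definition 1** (*Scoring probabilities* [12]) For $x\in\mathbb R^d$, let

$$\begin{aligned}
q_O(x)&:=\mathbb P\big(\|Y-Z\|<\min\{\|x-Y\|,\|x-Z\|\}\big),\\
q_C(x)&:=\mathbb P\big(\|Y-Z\|>\max\{\|x-Y\|,\|x-Z\|\}\big),\\
q_R(x)&:=\mathbb P\big(\|Y-Z\|>\|x-Y\|\big).
\end{aligned}$$

The *outlier*, *central*, and *rank scores* $S_O,S_C,S_R$ on $n$ sample points are obtained by counting the ordered pairs of distinct sample points, other than $x$, for which the respective event occurs, and dividing by $n(n-1)$. A most central point minimizes $S_O$, or maximizes $S_C$ or $S_R$.

We call $x$ *tie-free* if $\mathbb P(\|Y-Z\|=\|x-Y\|)=0$. Every point is tie-free if $P$ gives no mass to spheres, in particular if it has a density. At tie-free points, inclusion–exclusion gives the identity [12, Proposition 2]

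$$2q_R=1+q_C-q_O. \tag{2}$$

**Definition 2** (*Beating the center*) A point $x$ *beats the center* for the outlier score if $q_O(x)<q_O(0)$. It does so for the central or rank score if $q_C(x)>q_C(0)$ or $q_R(x)>q_R(0)$, respectively.

**Lemma 1** (Stability) *If $P_j\to P$ weakly, $x_j\to x$, and $x$ is tie-free for $P$, then the scoring probabilities of $x_j$ under $P_j$ converge to those of $x$ under $P$. In particular, if $0$ and $x$ are tie-free and $x$ beats the center under $P$, then it does so under $P_j$ for all large $j$.*

*Proof* Apply the portmanteau theorem to $\delta_{x_j}\otimes P_j\otimes P_j$. The boundaries of the three events consist of ties. □

A point that beats the center makes the score inconsistent as an estimator of the center.

**Proposition 1** (Inconsistency) *Let $P$ have a density, and let a point $x$ of its support beat the center for one of the scores. Then there is $\eta>0$ such that, almost surely for all large $n$, every point of an i.i.d. sample of size $n$ that is most central for this score has norm at least $\eta$.*

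*Proof* Let $I(x,y,z)$ be the indicator defining the score, with its sign reversed for $S_O$. Let $I^+$ be its supremum over the first argument in $B(0,\eta)$, and $I^-$ its infimum over $B(x,\eta)$. Since ties have probability zero, dominated convergence gives $\mathbb EI^+<\mathbb EI^-$ for small $\eta$. Omitting the pairs that contain a given sample point changes an average by $O(1/n)$. By the strong law for U-statistics [6], eventually every sample point in $B(x,\eta)$ is therefore more central than every sample point in $B(0,\eta)$. The first ball eventually contains a sample point. □

Our main tool for rotationally invariant distributions is a formula for the gradients. Let $\Omega_O$ and $\Omega_C$ be the sets of pairs of unit vectors $(\theta,\omega)$ with $\langle\theta,\omega\rangle>-1/2$ and $\langle\theta,\omega\rangle<-1/2$, respectively. We integrate over unit vectors with surface measure, which is counting measure if $d=1$.

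**Lemma 2** (Gradient formula) *Let $P$ have density $p$. For $*\in\{O,C\}$, the integral*

$$G_*(x):=\iint_{\Omega_*}\int_0^\infty t^{2d-2}\,\theta\;p(x+t\theta)\,p(x+t\theta+t\omega)\,\mathrm dt\,\mathrm d\theta\,\mathrm d\omega \tag{3}$$

*converges absolutely for almost every $x$ and is locally integrable. In the weak sense, $\nabla q_O=-2G_O$ and $\nabla q_C=2G_C$.*

*Proof* We apply the divergence theorem to the union and the intersection of two balls. The details are in Appendix A. □

If $p$ is rotationally invariant, then so are the scoring probabilities. By Lemmas 1 and 2, their radial profiles are continuous on $[0,\infty)$ and locally absolutely continuous on $(0,\infty)$. We can thus recover them by integrating their radial derivatives.

## 4 Central points of rotationally invariant distributions

We measure how hollow a distribution is by the rate at which its density may grow away from the center.

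**Definition 3** (*Growth classes*) For $\gamma\ge0$, let $\mathcal P_{d,\gamma}$ be the set of probability densities on $\mathbb R^d$ of the form $p(y)=\|y\|^\gamma h(\|y\|)$ with $h\colon(0,\infty)\to[0,\infty)$ non-increasing.

These classes increase with $\gamma$, and $\mathcal P_{d,0}$ consists of the radially non-increasing densities. For a positive differentiable density, membership means that $\langle y,\nabla\log p(y)\rangle\le\gamma$. Proposition 5 of [12] covers the positive densities in $\mathcal P_{1,0}$.

**Theorem 1** (Sharp exponent for the outlier score)

*(a) Let $d\ge2$ and $p\in\mathcal P_{d,2(d-1)}$. Then $q_O$ is non-decreasing in $\|x\|$, and $q_C$ and $q_R$ are non-increasing in $\|x\|$. The monotonicity is strict on the support of $p$. In particular, the origin is the unique minimizer of $q_O$ and the unique maximizer of $q_C$ and $q_R$.*

*(b) Let $d\ge1$ and $\gamma>2(d-1)$. For the density $p(y)=C\|y\|^\gamma\mathbb 1_{\{\|y\|\le1\}}$ in $\mathcal P_{d,\gamma}$, there is $a>0$ such that*

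$$q_O(x)=q_O(0)-a\|x\|^2+o(\|x\|^2)\qquad\text{as }x\to0.$$

*In particular, the origin is a strict local maximum of $q_O$.*

### 4.1 Up to the critical exponent

The proof of part (a) decomposes Eq. (3) into integrals over circles, each of which has the correct sign by the next lemma.

**Lemma 3** (Inequality on circles) *Let $k\ge0$ be an integer, $\phi\in(0,\pi/2)$, $b\in(0,\infty)\setminus\{1\}$, and let $h\colon(0,\infty)\to[0,\infty)$ be non-increasing. With $w=be^{i\chi}$ and $L=e^{-i\phi}+e^{i\phi}w$,*

$$\int_{-\pi}^{\pi}|L|^{2k}(\operatorname{Re}L)\,|1-w|^{2k+2}\,h(|1-w|)\,\mathrm d\chi\;\ge\;2\pi\cos\phi\;h(1+b). \tag{4}$$

*Proof* For constant $h$, a reflection turns the integral into the inner product of two polynomials with nonnegative coefficients. The general case follows because the even part of the integrand changes sign at most once on $(0,\pi)$. The full proof is in Appendix B. □

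*Proof of Theorem 1(a)* Put $k=d-2$, and fix $x\ne0$ at which both integrals (3) converge absolutely. Write

$$\omega=\cos(2\phi)\,\theta+\sin(2\phi)\,\theta',\qquad \phi\in(0,\pi/2),$$

with $(\theta,\theta')$ orthonormal. Up to a positive constant, $\mathrm d\theta\,\mathrm d\omega$ is the product of $\sin^{d-2}(2\phi)\,\mathrm d\phi$ and the uniform distribution on orthonormal pairs. The sets $\Omega_O$ and $\Omega_C$ correspond to $\phi<\pi/3$ and $\phi>\pi/3$.

Identify the span of $(\theta,\theta')$ with $\mathbb C$ through $\theta\mapsto1$ and $\theta'\mapsto i$. Decompose $x=\xi+x^\perp$ with $\xi\in\mathbb C$ and $x^\perp$ orthogonal to this plane. For almost every pair, $\xi\ne0$. Let $f(\varrho)$ be the value of $p$ at norm $(\varrho^2+\|x^\perp\|^2)^{1/2}$. Then

$$\frac{f(\varrho)}{\varrho^{2k+2}}=\Big(1+\frac{\|x^\perp\|^2}{\varrho^2}\Big)^{k+1}h\Big(\sqrt{\varrho^2+\|x^\perp\|^2}\Big) \tag{5}$$

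is non-increasing in $\varrho$.

The uniform distribution on orthonormal pairs is unchanged when each pair is rotated by an angle $\alpha$ within its own plane. We average over $\alpha$ and set $y=te^{i\alpha}$. This expresses $\langle x,G_*(x)\rangle$ as an integral over $(\phi,\theta,\theta')$, with positive weight, of

$$J:=\int_{\mathbb C}|y|^{2k}\operatorname{Re}(\bar\xi y)\,f(|\xi+y|)\,f\big(|\xi+(1+e^{2i\phi})y|\big)\,\mathrm dy .$$

Substitute $y=-\xi L/(2\cos\phi)$, with $L$ and $w=be^{i\chi}$ as in Lemma 3. Then

$$\xi+y=\frac{\xi e^{i\phi}(1-w)}{2\cos\phi},\qquad \xi+(1+e^{2i\phi})y=-\xi e^{2i\phi}w .$$

With $\rho=|\xi|/(2\cos\phi)$, we obtain

$$J=-|\xi|\rho^{2k+3}\int_0^\infty b\,f(|\xi|b)\int_{-\pi}^{\pi}|L|^{2k}(\operatorname{Re}L)\,f(\rho|1-w|)\,\mathrm d\chi\,\mathrm db .$$

By Eq. (5) and Lemma 3, the inner integral is nonnegative for $b\ne1$, and it is positive if in addition $f(\rho(1+b))>0$. Hence $\langle x,G_O(x)\rangle\le0$ and $\langle x,G_C(x)\rangle\le0$.

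For strictness, let $R\in(0,\infty]$ be the radius of the support and suppose that $\|x\|<R$. Choose $\eta\in(0,1)$ with $(1+\eta)^2\|x\|<R$. If $2\cos\phi>1/(1+\eta)$ and $b<\eta$, then $|\xi|b$ and $\rho(1+b)$ are at most $(1+\eta)^2|\xi|$, so $f$ is positive at both. Thus $J<0$ for all $\phi$ in a neighborhood of $\pi/3$, and both inequalities are strict.

Lemma 2 now gives the claims for $q_O$ and $q_C$, and Eq. (2) gives the claim for $q_R$. □

### 4.2 Beyond the critical exponent

*Proof of Theorem 1(b)* Put $\kappa=2d-2$, so that $\gamma>\kappa\ge0$. For $(\theta,\omega)\in\Omega_O$, let $\zeta=\theta+\omega$ and $\lambda=\|\zeta\|\in(1,2]$. For $\|x\|\le1/2$, we have $G_O(x)=C^2\iint_{\Omega_O}\theta\,\Psi(x)\,\mathrm d\theta\,\mathrm d\omega$ with

$$\Psi(x)=\int_0^{T(x)}t^\kappa\|x+t\theta\|^\gamma\|x+t\zeta\|^\gamma\,\mathrm dt .$$

Here $T(x)$ is the first time at which $x+t\theta$ or $x+t\zeta$ leaves the unit ball. It is Lipschitz in $x$, uniformly in $(\theta,\omega)$. Since $\lambda>1$, the second point leaves first when $x$ is small enough, so $T(0)=1/\lambda$ and $\nabla T(0)=-\zeta/\lambda^2$.

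The range $t\le2\|x\|$ contributes $O(\|x\|^{\kappa+2\gamma+1})=o(\|x\|)$ to both $\Psi(x)$ and $\Psi(0)$. For $t>2\|x\|$, the gradient of the integrand on the segment from $0$ to $x$ is $O(t^{\kappa+2\gamma-1})$, which is integrable at zero. Hence $\Psi(x)-\Psi(0)=O(\|x\|)$ uniformly, and $\Psi$ is differentiable at $0$ with

$$\nabla\Psi(0)=\lambda^{-\kappa-\gamma}\left[\frac{\gamma}{\kappa+2\gamma}\Big(\theta+\frac{\zeta}{\lambda^2}\Big)-\frac{\zeta}{\lambda^2}\right].$$

Because $\langle\theta,\zeta\rangle=\lambda^2/2$, it follows that

$$\langle\theta,\nabla\Psi(0)\rangle=\lambda^{-\kappa-\gamma}\,\frac{\gamma-\kappa}{2(\kappa+2\gamma)} .$$

By dominated convergence, $G_O$ is differentiable at $0$. It commutes with orthogonal maps, so $G_O(0)=0$ and its derivative at $0$ is a multiple $aI_d$ of the identity. Taking the trace yields

$$a=\frac{C^2(\gamma-\kappa)}{2d(\kappa+2\gamma)}\iint_{\Omega_O}\|\theta+\omega\|^{-\kappa-\gamma}\,\mathrm d\theta\,\mathrm d\omega>0 .$$

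Integrating $\nabla q_O(x)=-2ax+o(\|x\|)$ along a ray completes the proof. □

## 5 Unimodal distributions whose center is not most central

We now keep unimodality and weaken rotational invariance to evenness, $p(y)=p(-y)$. On the line, these are the same assumption. In each example below, the origin is a mode, the mean, and the minimizer of the expected Euclidean distance. The point that beats it lies in the support, so Proposition 1 applies.

### 5.1 Mixtures of centered Gaussians

We start from two lines that cross at an acute angle and move $x$ along their bisector. This makes $x$ less central for pairs on the same line and more central for pairs on different lines. The next lemma computes both effects.

**Lemma 4** (Two lines) *Let $e,u,v$ be unit vectors with $\langle e,u\rangle=\langle e,v\rangle=\sigma$ and $\langle u,v\rangle=c\in(1/2,1]$, and let $A,B$ be independent standard Gaussians. Let $Q_O(r)$ and $Q_C(r)$ be the probabilities of the outlier and central events of Definition 1 for $(x,Y,Z)=(re,Au,Bv)$. As $r\downarrow0$,*

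$$\begin{aligned}
Q_C(r)-Q_C(0)&=\phantom{-}\frac{\sigma^2-c^2}{\pi c^3}\,r^2\log\frac1r+O(r^2),\\
Q_O(r)-Q_O(0)&=-\frac{\sigma^2-c^2}{\pi c^3}\,r^2\log\frac1r+O(r^2).
\end{aligned}$$

*Proof* In the plane of $(A,B)$, both events are bounded by hyperbolas. The logarithm comes from the area between these curves and their asymptotes. The computation is in Appendix C. □

**Theorem 2** (Failure on centered Gaussian mixtures) *Let $d\ge2$, and let $u,v$ be unit vectors with $1/2<\langle u,v\rangle<1$. There is a point $x$ in the direction of $u+v$ that, for all sufficiently small $\varepsilon>0$, beats the center for all three scores under*

$$P_\varepsilon=\tfrac12\mathcal N(0,uu^\top+\varepsilon I_d)+\tfrac12\mathcal N(0,vv^\top+\varepsilon I_d).$$

*Proof* Let $c=\langle u,v\rangle$ and $e=(u+v)/\|u+v\|$, so that $\sigma^2=(1+c)/2$. Under $P_0$, the points $Y,Z$ lie on the same line or on different lines with probability $1/2$ each. The average of the two coefficients from Lemma 4 is

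$$\Lambda=\frac1{2\pi}\Big(\sigma^2-1+\frac{\sigma^2-c^2}{c^3}\Big)=\frac{1-c}{4\pi}\Big(\frac{1+2c}{c^3}-1\Big)>0 .$$

The distribution $P_0$ gives no mass to spheres, so Eq. (2) applies. Consequently, each of

$$q_O(0)-q_O(re),\qquad q_C(re)-q_C(0),\qquad q_R(re)-q_R(0)$$

equals $\Lambda r^2\log(1/r)+O(r^2)$. Fix $r$ so small that all three are positive, and apply Lemma 1. □

The density of $P_\varepsilon$ is positive, smooth, even, and strictly decreasing along every ray from the origin. The angle between $u$ and $v$ can be arbitrarily small. The one-dimensional results of [12] therefore fail for such densities in every weak neighborhood of a Gaussian on a line.

### 5.2 Densities with convex level sets

A stronger notion of unimodality requires the level sets $\{p\ge t\}$ to be convex. The following scale of conditions is stronger still.

**Definition 4** (*$s$-concavity*) For $s<0$, a density $p$ is *$s$-concave* if $p^s$ is a convex function, where $0^s=\infty$.

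The condition becomes more restrictive as $s\uparrow0$, with log-concavity as its limit. No fixed $s<0$ gives a guarantee in all dimensions.

**Theorem 3** (Failure on $s$-concave densities) *For every $s<0$ there is $d_0$ such that the following holds for all $d\ge d_0$. There are an even, bounded, compactly supported, $s$-concave density on $\mathbb R^d$ and a point of its support that beats the center for all three scores.*

*Proof* We construct an $s$-concave density whose planar marginal is close to the mixture of Theorem 2, and then shrink the other coordinates. The full proof is in Appendix D. □

For the central and rank scores, a different construction gives convex level sets already in the plane.

**Theorem 4** (Failure on convex level sets) *For every $d\ge2$, there are an even density on $\mathbb R^d$ with convex level sets, taking only two positive values, and a point of its support that beats the center for the central and rank scores.*

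*Proof* We add a small amount of mass on a slanted segment to the uniform distribution on a long rectangle. Pairs with one point in each part favor a point away from the center, and they outweigh all other pairs by a logarithmic factor. The full proof is in Appendix E. □

## 6 Conclusion and future work

The one-dimensional theory of comparison-based centrality can be extended considerably under rotational invariance. There the density may grow away from the center, and for the outlier score the admissible exponents are exactly those up to $2(d-1)$. Under central symmetry alone, all three scores can be inconsistent on unimodal data.

We do not know the smallest dimension in which the outlier score fails for an even density with convex level sets. It would also be interesting to bound how far from the center the most central point of such a density can lie.

## Appendix

### A Proof of Lemma 2

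For $y\ne z$, let $t=\|y-z\|$, and let $U_O(y,z)$ and $U_C(y,z)$ be the union and the intersection of the balls $B(y,t)$ and $B(z,t)$. Since all points are tie-free,

$$1-q_O(x)=\mathbb P(x\in U_O(Y,Z)),\qquad q_C(x)=\mathbb P(x\in U_C(Y,Z)).$$

Up to a null set, the boundary of $U_*$ consists of one cap on each of the two spheres. Write $z=y+t\omega$, and parametrize the sphere around $y$ by $x=y-t\theta$. Its outer normal is $-\theta$, and $\|x-z\|=t\|\theta+\omega\|$. The latter exceeds $t$ exactly when $\langle\theta,\omega\rangle>-1/2$. Hence the cap of $\partial U_*$ on this sphere is given by $(\theta,\omega)\in\Omega_*$.

Let $V$ be a smooth, compactly supported vector field. We apply the divergence theorem to $U_*(y,z)$ and integrate against $p(y)p(z)$. The two caps contribute equally by symmetry, and the polar coordinates for $z$ and the surface element each give a factor $t^{d-1}$. Therefore

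$$\int\mathbb P(x\in U_*)\operatorname{div}V(x)\,\mathrm dx=-2\int\!\iint_{\Omega_*}\!\int_0^\infty t^{2d-2}\langle V(y-t\theta),\theta\rangle\,p(y)\,p(y+t\omega)\,\mathrm dt\,\mathrm d\theta\,\mathrm d\omega\,\mathrm dy .$$

The area of the part of a sphere inside a fixed ball is bounded uniformly over all spheres. The integral on the right thus stays finite when the inner product is replaced by the indicator that $y-t\theta$ lies in a fixed ball. After substituting $y=x+t\theta$, this proves the absolute convergence and local integrability of (3). By Fubini's theorem, the right-hand side equals $-2\int\langle V,G_*\rangle\,\mathrm dx$, which is the claim. □

### B Proof of Lemma 3

**Step I: constant $h$.** Let $I$ denote the integral in Eq. (4) for $h=1$. Put $u=ie^{i\phi}w$, which runs uniformly over the circle of radius $b$, and define $M:=e^{i\phi}(1-w)$. Then

$$L=e^{-i\phi}-iu,\qquad M=e^{i\phi}+iu,\qquad L+M=2\cos\phi,$$

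and

$$LM=H(u):=1+2u\sin\phi+u^2 .$$

In this notation, $I=\int|H|^{2k}\operatorname{Re}(|M|^2L)\,\mathrm d\chi$. The reflection $u\mapsto\bar u$ sends $(L,M)$ to $(\bar M,\bar L)$, so also $I=\int|H|^{2k}\operatorname{Re}(|L|^2M)\,\mathrm d\chi$. We average the two expressions and use $|M|^2L+|L|^2M=LM(\bar M+\bar L)=2H\cos\phi$ to get

$$I=\cos\phi\;\operatorname{Re}\int_{-\pi}^{\pi}H(u)^{k+1}\,\overline{H(u)^k}\,\mathrm d\chi .$$

The polynomials $H^{k+1}$ and $H^k$ have nonnegative coefficients and constant term $1$. Parseval's identity gives $I\ge2\pi\cos\phi$.

**Step II: one sign change.** For $\chi\in(0,\pi)$, let $m(\chi)$ be the sum of the values of $|L|^{2k}\operatorname{Re}L$ at $\chi$ and $-\chi$. We claim that $m(\chi)<0$ implies $m(\chi')<0$ for all $\chi'\in(\chi,\pi)$.

At $\pm\chi$, we have $\operatorname{Re}L=A\mp B$ and $|L|^2=U\mp V$, where

$$\begin{aligned}
A&=\cos\phi\,(1+b\cos\chi), & B&=b\sin\phi\sin\chi>0,\\
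U&=1+b^2+2b\cos2\phi\cos\chi, & V&=2b\sin2\phi\sin\chi>0 .
\end{aligned}$$

Thus $m=(U-V)^k(A-B)+(U+V)^k(A+B)$. With $\mu=V/U\in(0,1]$ and $\nu=-A/B$, this gives

$$m<0\iff\nu>\Phi(\mu),\qquad \Phi(\mu):=\frac{(1+\mu)^k-(1-\mu)^k}{(1+\mu)^k+(1-\mu)^k}. \tag{6}$$

For $k=0$ we have $\Phi=0$. For $k\ge1$, the derivative

$$\Phi'(\mu)=\frac{4k(1-\mu^2)^{k-1}}{\big((1+\mu)^k+(1-\mu)^k\big)^2}$$

is nonnegative and non-increasing on $[0,1]$. Since $\Phi(0)=0$, in both cases $\Phi$ is nonnegative and non-decreasing, and $\Phi(\mu)/\mu$ is non-increasing.

Suppose that $m(\chi)<0$. Then $\nu>0$, that is, $z:=-\cos\chi$ lies in $(1/b,1)$. On this interval,

$$\nu=\frac{\cot\phi}{b}\cdot\frac{bz-1}{\sqrt{1-z^2}},\qquad
\frac\nu\mu=\frac{\cot\phi}{2b^2\sin2\phi}\cdot\frac{bz-1}{1+z}\cdot\frac{1+b^2-2bz\cos2\phi}{1-z}.$$

Both expressions increase with $z$. Indeed, all factors are positive, and the last one equals $2b\cos2\phi+(1+b^2-2b\cos2\phi)/(1-z)$.

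Let $\mu',\nu'$ be the values at $\chi'>\chi$. If $\mu'\le\mu$, then $\nu'\ge\nu>\Phi(\mu)\ge\Phi(\mu')$. If $\mu'>\mu$, then

$$\frac{\nu'}{\mu'}\ge\frac\nu\mu>\frac{\Phi(\mu)}{\mu}\ge\frac{\Phi(\mu')}{\mu'} .$$

In either case, Eq. (6) gives $m(\chi')<0$.

**Step III: monotone $h$.** By Step II, there is $\chi_0\in(0,\pi]$ such that $m\ge0$ on $(0,\chi_0)$ and $m<0$ on $(\chi_0,\pi)$. The function $\chi\mapsto h(|1-be^{i\chi}|)$ is non-increasing on $[0,\pi]$, and it is bounded because $b\ne1$. Let $h_0\ge h(1+b)$ be its value at $\chi_0$. Then $m(\chi)\big(h(|1-w|)-h_0\big)\ge0$ on $(0,\pi)$, and the integral in Eq. (4) equals

$$\int_0^\pi m(\chi)\,|1-w|^{2k+2}h(|1-w|)\,\mathrm d\chi\;\ge\;h_0I\;\ge\;2\pi\cos\phi\;h(1+b).\qquad\square$$

### C Proof of Lemma 4

For $x=re$, $y=au$, and $z=bv$, let

$$\begin{aligned}
F_0&:=\|y-z\|^2-\|y-x\|^2=b^2-r^2-2a(cb-\sigma r),\\
F_1&:=\|y-z\|^2-\|z-x\|^2=a^2-2cab+2\sigma rb-r^2 .
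\end{aligned}$$

The point $x$ is central if both are positive, and it is the outlier if both are negative. Exchanging $a$ and $b$ exchanges $F_0$ and $F_1$, so we can restrict to $|a|\le|b|$ and double the result. For a large constant $K$, the part of this region with $|b|\le Kr$ has probability $O(r^2)$, and we discard it.

Put $\tau=(\sigma^2-c^2)/(2c^3)$ and let $|b|>Kr$. As a function of $a$, $F_0$ has a single zero $a_0(b)$, and $F_1$ has two zeros $a_1(b)$ and $2cb-a_1(b)$. Expanding in $r/b$ gives

$$\begin{aligned}
a_0(b)&=\frac{b^2-r^2}{2(cb-\sigma r)}=\frac b{2c}+\frac{\sigma r}{2c^2}+\frac{\tau r^2}{b}+O\Big(\frac{r^3}{b^2}\Big),\\
a_1(b)&=cb\left(1-\sqrt{1-\frac{2\sigma rb-r^2}{c^2b^2}}\right)=\frac{\sigma r}{c}+\frac{\tau r^2}{b}+O\Big(\frac{r^3}{b^2}\Big).
\end{aligned}$$

Since $2c>1$, we can choose $K$ so that

$$-1<\frac{a_1(b)}b<\frac{a_0(b)}b<1<\frac{2cb-a_1(b)}b .$$

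Within $|a|\le|b|$, the point $x$ is then central exactly when $a/b<a_1(b)/b$, and it is the outlier exactly when $a/b>a_0(b)/b$.

Let $g$ be the standard Gaussian density and $\Gamma(a)=\int_0^ag$. For $b>Kr$, the Gaussian measures of the slices at $b$ and $-b$ add up to

$$\begin{aligned}
&2\Gamma(b)+\Gamma(a_1(b))-\Gamma(a_1(-b))&&\text{for the central event},\\
&2\Gamma(b)-\Gamma(a_0(b))-\Gamma(-a_0(-b))&&\text{for the outlier event}.
\end{aligned}$$

We subtract the corresponding values for $x=0$ and apply Taylor's formula, using that $g$ and $g'$ are bounded. The terms linear in $r$ cancel, leaving

$$\frac{2\tau r^2}{b}\,g(0)+O\Big(r^2+\frac{r^3}{b^2}\Big)\qquad\text{and}\qquad-\frac{2\tau r^2}{b}\,g\Big(\frac b{2c}\Big)+O\Big(r^2+\frac{r^3}{b^2}\Big),$$

respectively. Multiplying by $2g(b)$ and integrating over $b>Kr$ gives $\pm4\tau g(0)^2r^2\log(1/r)+O(r^2)$. Finally, $4\tau g(0)^2=(\sigma^2-c^2)/(\pi c^3)$. □

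### D Proof of Theorem 3

By Theorem 2, there are positive definite $2\times2$ matrices $\Sigma_1,\Sigma_2$ and a point $x\in\mathbb R^2$ that beats the center for all three scores under $\frac12\mathcal N(0,\Sigma_1)+\frac12\mathcal N(0,\Sigma_2)$. Call a planar distribution *good* if it has a density and $x$ beats the center for all three scores. By Lemma 1, a sequence of distributions with densities that converges weakly to a good one is eventually good. We write $\Pi$ for the marginal on the first two coordinates and put $\beta=-1/s$.

We use the classical fact that any fixed number of coordinates of a uniform point in the ball of radius $\sqrt m$ in $\mathbb R^m$ converge in distribution to independent standard Gaussians as $m\to\infty$. It follows from the same statement for spheres [3], because the norm of the point divided by $\sqrt m$ tends to $1$.

**Step I: the first component.** Write $\xi=(y,\xi')\in\mathbb R^2\times\mathbb R^{m-2}$, and let $\mu_1$ be uniform on the ellipsoid

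$$E=\{\xi:\ y^\top\Sigma_1^{-1}y+\|\xi'\|^2\le m\}.$$

Fix $m$ so large that $\frac12\Pi\mu_1+\frac12\mathcal N(0,\Sigma_2)$ is good.

**Step II: the second component.** For $l>2\beta$ and $d=m+l$, let

$$K=\{(\xi,w)\in\mathbb R^m\times\mathbb R^l:\ y^\top\Sigma_2^{-1}y+\|\xi'\|^2+\|w\|^2\le d\}.$$

For large $l$, the interior of $K$ contains $E\times\{0\}$ and $(x,0)$. For $\varepsilon\ge0$, define the even convex function

$$\psi_\varepsilon(\xi,w)=\operatorname{dist}(\xi,E)+\max\{\|w\|-\varepsilon,0\}.$$

Let $\mu_2$ have density proportional to $\psi_0^{-\beta}\mathbb 1_K$. This function is integrable because $\psi_0\ge\|w\|$ and $l>\beta$.

Consider the uniform distribution on $K$ as $l\to\infty$. The vector $\xi$ converges to a Gaussian with planar marginal $\mathcal N(0,\Sigma_2)$. The variable $\|w\|^2/d$ has distribution $\mathrm{Beta}(l/2,m/2+1)$, so it tends to $1$ in probability, and each of its fixed negative moments tends to $1$. Hence $(\psi_0/\sqrt d)^{-\beta}$ tends to $1$ in probability and is bounded in $L^2$, and so it tends to $1$ in $L^1$.

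The total variation distance between $\mu_2$ and the uniform distribution on $K$ therefore tends to zero. Consequently, $\frac12\Pi\mu_1+\frac12\Pi\mu_2$ is good for all sufficiently large $l$. Fix any such $l$.

**Step III: joining the components.** For $a,\varepsilon>0$, let

$$f_\varepsilon=\big(a\varepsilon^{l/\beta}+\psi_\varepsilon\big)^{-\beta}\,\mathbb 1_K .$$

This function is even and bounded, and $f_\varepsilon^{\,s}$ is convex. We determine the weak limit of the measure with density $f_\varepsilon$ as $\varepsilon\downarrow0$.

On $\{\|w\|>2\varepsilon\}$, we have $f_\varepsilon\le(\|w\|/2)^{-\beta}\mathbb 1_K$. By dominated convergence, this part tends to $\psi_0^{-\beta}\mathbb 1_K$ in $L^1$.

On $\{\|w\|\le2\varepsilon\}$, substitute $w=\varepsilon w'$. The density in the variables $(\xi,w')$ is

$$\Big(a+\varepsilon^{-l/\beta}\operatorname{dist}(\xi,E)+\varepsilon^{1-l/\beta}\max\{\|w'\|-1,0\}\Big)^{-\beta}\,\mathbb 1_K(\xi,\varepsilon w'),\qquad\|w'\|\le2 .$$

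It is at most $a^{-\beta}$ and is supported in a fixed bounded set. Since $l>\beta$, it converges pointwise to $a^{-\beta}\mathbb 1_{\{\xi\in E,\ \|w'\|\le1\}}$. In the original variables, this part thus converges weakly to a positive multiple of $\mu_1\otimes\delta_0$, with mass proportional to $a^{-\beta}$.

Choose $a$ so that the two limits have equal mass. The probability measure $P$ with density proportional to $f_\varepsilon$ then tends to $\frac12\mu_1\otimes\delta_0+\frac12\mu_2$. Fix $\varepsilon$ so small that $\Pi P$ is good.

**Step IV: shrinking.** Multiply the last $d-2$ coordinates by $\eta>0$. This invertible linear map preserves evenness, boundedness, compact support, and $s$-concavity, and it fixes $(x,0)$. As $\eta\downarrow0$, the image of $P$ converges weakly to $\Pi P\otimes\delta_0$. For this limit, $0$ and $(x,0)$ are tie-free, and $(x,0)$ beats the center for all three scores. Lemma 1 completes the proof. □

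### E Proof of Theorem 4

Let $P_1$ be uniform on the segment $\{(a,a):|a|\le1\}$, and let $P_2$ be uniform on the rectangle $[-N,N]\times[-1,1]$. Put $P=N^{-1}P_1+(1-N^{-1})P_2$ and $x_t=(t,0)$ for $t\in[0,1/2]$. We show that, as $N\to\infty$,

$$q_C(x_t)-q_C(0)=\frac{t^2\log N}{2N^2}+O(N^{-2}),\qquad q_O(x_t)-q_O(0)=O(N^{-2}). \tag{7}$$

We distinguish three cases according to the components from which $Y$ and $Z$ are drawn.

**Case I: both from $P_1$.** This case has probability $N^{-2}$.

**Case II: both from $P_2$.** Condition on the second coordinates. Let $W$ be the set of first coordinates $(y_1,z_1)\in\mathbb R^2$ for which the origin is central, or the set for which it is the outlier. The conditional probability for $x_t$ is

$$\frac{1}{4N^2}\operatorname{area}\big(W\cap[-N-t,N-t]^2\big).$$

The area is Lipschitz in $t$. For almost every $t$, its derivative is the length of $W$ on the left and lower sides of the square minus its length on the right and upper sides.

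On the side $y_1=N-t$, we have

$$\|y-z\|-\|y\|=-z_1+O(1),\qquad\|y-z\|-\|z\|=N-z_1-|z_1|+O(1).$$

The length of $W$ on this side is therefore $N+O(1)$ for the central event and $N/2+O(1)$ for the outlier event. The same holds on the other three sides. Hence the derivative is $O(1)$, and this case contributes $O(N^{-2})$ to both differences in Eq. (7).

**Case III: one from each.** This case has probability $2N^{-1}(1-N^{-1})$. Let $y$ be the point from $P_2$, and let $z=(a,a)$. For a large constant $N_0$, the event $|y_1|\le N_0$ has probability $O(1/N)$. Outside this event, $\|z-x_t\|<\|y-z\|$. Then $x_t$ is not the outlier, and it is central exactly when

$$\|y-z\|^2-\|y-x_t\|^2=2y_1(t-a)+2a^2-2ay_2-t^2>0 .$$

On $[-1,1]$, this expression is strictly decreasing in $a$ if $y_1>0$, and strictly increasing if $y_1<0$. Its zero is

$$a_*=t+\frac{t^2-2ty_2}{2y_1}+O(y_1^{-2}).$$

Given $y$, the probability that $x_t$ is central is thus $(1+a_*\operatorname{sgn}y_1)/2$. Averaging over $y$ gives

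$$\frac12+\frac{t^2\log N}{4N}+O(1/N),$$

while the outlier probability is $O(1/N)$. The three cases together prove Eq. (7).

The distribution $P$ gives no mass to spheres. By Eqs. (2) and (7), we can fix $N$ so that $x_{1/2}$ beats the center for the central and rank scores. Now replace the segment by the convex set $\{y\in[-1,1]^2:|y_1-y_2|\le\varepsilon\}$, which lies in the rectangle, and take the product of both sets with $[-\varepsilon,\varepsilon]^{d-2}$. The corresponding mixture of uniform distributions has an even density with two positive values and convex level sets. It converges weakly to $P$, embedded in $\mathbb R^d$, as $\varepsilon\downarrow0$. Lemma 1 gives the claim. □
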